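\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\KL{D_{\mathrm{KL}}}
\def\Ra{\mathcal{R}_n}
\def\Ri{\mathcal{R}_n^{\mathrm{iid}}}
\def\ind{\mathbf{1}}
\def\eps{\epsilon}

\title{How Much Does Optimal Output Laundering Hide?\\ Inversion with Two Labels and Counterexamples with Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information laundering protects a learned model by randomizing it with a kernel that minimizes utility loss plus $\beta$ times a mutual information. We study what the optimal output kernel hides from an adversary who knows $\beta$ and the query distribution. With two labels, the laundered model always determines the private one. If $\beta$ and both label frequencies are bounded away from zero, laundering shrinks a signal of strength $\sigma$ to one of order $\sigma^3/\beta$. This yields matching bounds on extraction. For logistic regression with coefficients in the unit ball and uniform inputs on $\{\pm1\}^d$, the minimax squared error after $n$ adaptive queries has order $\min\{1,\beta^2d/n\}^{1/3}$, and a similar cube-root law holds for decision trees. The restriction to two labels is necessary. For every $\beta>0$, we construct arbitrarily many three-label models with exactly the same laundered model. With more labels, such examples force a total variation error arbitrarily close to one.
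\end{abstract}

\section{Introduction}\label{sec_intro}

Consider a provider, Alice, who sells the predictions of a probabilistic classifier. A customer, Bob, submits an input $X$, and the classifier draws a label $\tilde Y$. Enough such pairs would reveal the classifier, so Alice passes $\tilde Y$ through a random kernel and returns only the result $Y$. The information laundering principle of Wang, Xiang, Gao, and Ding~\cite{WXGD} tells her which kernel to use. She minimizes the Kullback--Leibler (KL) divergence between the private and public models plus a multiple of $I(\tilde Y;Y)$.

The kernel is thus computed from the model that it protects. Bob does not know the kernel, so he cannot simply invert it. However, he does know that it is optimal for the model he is looking for. This leads to our first question.

\textit{(Q1) Does the optimally laundered model determine the private model?}
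The answer depends on the number of labels. With two labels, three moments of the public model determine the kernel, and hence the private model. With three labels, the optimal kernel can be singular, and the private model can carry arbitrarily many bits along its null direction.

Even when recovery is possible, it may be expensive. The first open problem in the conclusion of~\cite{WXGD} asks for the adversary's rate of convergence on generalized linear models, decision trees, and neural networks.

\textit{(Q2) How many queries does recovery take?}
For two labels, neither of them rare, we find that the optimal kernel multiplies the signal by a factor proportional to its variance. Weak signals are therefore cubed. The classical balance $n\eps^2\asymp D(\eps)$ between sample size, accuracy, and local entropy becomes $n\eps^6\asymp\beta^2D(\eps)$. We obtain the minimax rate for a standard class from each of the three families.

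\subsection{Related Work}
We begin with work on model protection. Connections with label noise and statistical estimation are discussed in Subsection~\ref{sec_dis}.

The closest work is~\cite{WXGD}, which introduces the objective and derives its stationarity equations. Those equations are our starting point. We solve them in the opposite direction, from the public model to the private one.

Model extraction was introduced in~\cite{Tramer}. Wang, Yang, and Ding~\cite{WYD} evaluate defenses by the attacker's minimax risk, as we do. They analyze additive perturbations and find that independent and identically distributed (i.i.d.) noise offers little protection. Laundering noise is also independent across queries, but its dependence on the model changes the exponent of the rate. Ghazi, Manurangsi, and Steinke~\cite{GMS} show that a model in a finite class $\mathcal H$, served with total variation error $\alpha$, can be extracted to error $2(\alpha+\sqrt{\log|\mathcal H|/n})$. Their bound covers every server and stops at the server's own error. We ask whether Bob can go below that error against optimal laundering. Input perturbation as a defense is studied in~\cite{Grana} under a different objective.

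\subsection{Contributions and Outline}
This paper makes three contributions. First, we prove that optimal output laundering with two labels is one-to-one, for every input distribution and every $\beta>0$. Second, when $\beta$ and the label frequencies are bounded below, we determine how it distorts distances between binary models. This gives rates that are tight up to constants for classes of logistic models and decision trees under adaptive queries, and for a class of shallow networks under i.i.d.\ queries. Third, we show by example that inversion fails with three labels and can fail almost completely with many. We know of no earlier answer to (Q1) or (Q2) for the optimal kernel.

Section~\ref{sec_form} sets up the problem. Section~\ref{sec_two} treats two labels, Section~\ref{sec_three} gives the counterexamples, and Section~\ref{sec_con} lists what remains open. The Appendix contains an exponential separation between input and output laundering, followed by all proofs.

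\section{Formulation}\label{sec_form}

\subsection{Background}
Let $X\sim p_X$ take values in an arbitrary measurable space. A \emph{model} assigns to each input $x$ a probability row vector $w(x)$ on a finite set of labels. We assume that every label has positive frequency $r_i=\E w_i(X)$. An \emph{output kernel} is a square stochastic matrix $B$, where $B_{ij}=\Pr(Y=j\mid\tilde Y=i)$. In~\cite{WXGD}, these objects are called $K_*$ and $K_2$.

\begin{definition}[Optimally laundered model~\cite{WXGD}]
For $\beta>0$, the laundered model of $w$ is $k=wB$, where $B$ minimizes
\begin{equation}\label{eq_L}
L(B)=\E\,\KL\bigl(w(X)\,\|\,w(X)B\bigr)+\beta I(\tilde Y;Y).
\end{equation}
\end{definition}

The minimizer is unique by Lemma~\ref{lem_opt} in the Appendix. It depends on the model only through the law of $w(X)$.

Bob knows $p_X$, $\beta$, and a class $\F$ containing the model. Each query $x$ returns one fresh label drawn from $k(x)$. We place no limit on his computation. For labels $\{0,1\}$, we identify a model with the function $\eta=w_1$, and we write $\|\cdot\|$ for the norm of $L^2(p_X)$.

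\begin{definition}[Extraction risk]
For a class $\F$ of binary models, let
\[
\Ra(\F)=\inf\ \sup_{\eta\in\F}\E\|\hat\eta-\eta\|^2,
\]
where the infimum is over randomized attacks that make $n$ adaptive queries and output $\hat\eta$. Let $\Ri(\F)\ge\Ra(\F)$ be the corresponding risk when the queries are i.i.d.\ from $p_X$.
\end{definition}

\subsection{Notation}
We write $q=\E k(X)$ and $\bar y=1-y$, and we often omit the argument $X$. Logarithms are natural. In the binary case, $k$, $r$, and $q$ refer to label $1$, and we put
\[
u=\eta-r,\qquad \sigma=\|u\|,\qquad a=B_{01},\qquad b=B_{11},\qquad g=b-a.
\]
We call $\sigma$ the \emph{signal strength} and $g$ the \emph{gain}. Then
\begin{equation}\label{eq_affine}
k=a+g\eta=q+gu,\qquad a=q-gr,\qquad b=q+g\bar r.
\end{equation}
A prime marks the quantities of a second model, and $\Delta$ denotes a difference, as in $\Delta r=r-r'$.

For the quantitative results we fix $\beta_0>0$ and $r_0\in(0,1/2]$. The \emph{balanced setting} consists of binary models with $r\in[r_0,1-r_0]$ and weights $\beta\ge\beta_0$. Unless stated otherwise, the positive constants $c$, $C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $\beta_0$ and $r_0$.

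\section{Extraction with Two Labels}\label{sec_two}

\subsection{The Inversion Principle}
By (\ref{eq_affine}), the public model determines $\eta$ up to an affine map. Optimality of the kernel removes this ambiguity.

\begin{theorem}\label{thm_inj}
Fix any $p_X$ and any $\beta>0$. If two binary models have the same laundered model almost surely, then they are equal almost surely. More precisely, the optimal kernel is determined by $\beta$ and the three numbers
\[
q=\E k,\qquad S=\E[k/\bar k],\qquad T=\E[\bar k/k].
\]
\end{theorem}

The proof rewrites the stationarity equations as formulas for $(S,T)$ in terms of $(a,b)$. Monotonicity shows that two solutions cannot give nested intervals $[a,b]$. A concavity property of the logit function rules out the remaining case.

The next theorem measures how far laundering is from losing information.

\begin{theorem}\label{thm_cube}
In the balanced setting,
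\begin{equation}\label{eq_gain}
g\asymp\frac{\sigma^2}{\beta},\qquad |q-r|\lesssim\frac{\sigma^4}{\beta},
\end{equation}
and any two models laundered with the same $\beta$ satisfy
\begin{equation}\label{eq_metric}
\|k-k'\|\asymp|r-r'|+\frac{\sigma^2+\sigma'^2}{\beta}\,\|u-u'\|.
\end{equation}
\end{theorem}

Thus the public signal has strength $g\sigma\asymp\sigma^3/\beta$. To see why, note that a small gain $g$ improves the utility by about $g\sigma^2$ and costs about $\beta g^2$ in mutual information. The cost does not shrink with $\sigma$, because $I(\tilde Y;Y)$ also charges for transmitting the model's own randomness.

\subsection{The optimal rate}
Let $\F_0=\{\eta-\E\eta:\eta\in\F\}$ be the centered class.

\begin{definition}[Local entropy]
Let $D(\eps)$ be the supremum of $\log M$ over all $\lambda\ge\eps$ and all $u_1,\dots,u_M\in\F_0$ with $\lambda<\|u_i-u_j\|\le4\lambda$ for $i\ne j$.
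\end{definition}

\begin{theorem}\label{thm_rate}
Let $\F$ be a class in the balanced setting, and let $0<\eps\le1$.
\begin{enumerate}
\item[(a)] If $n\eps^6\ge\beta^2(1+D(\eps))$, then $\Ri(\F)\lesssim\eps^2$.
\item[(b)] Suppose that $\F$ is convex, is closed under $\eta\mapsto1-\eta$, and contains the constants in $[r_0,1-r_0]$. If $n\eps^6\le\beta^2D(\eps)$, then $\Ri(\F)\gtrsim\eps^2$.
\end{enumerate}
\end{theorem}

The attack in (a) launders each model in a finite net and selects the best fit to the responses. We now turn to the three families named in~\cite{WXGD}. The first two classes below are not convex, and we prove their lower bounds directly.

\begin{corollary}\label{cor_ex}
Let $\beta\ge\beta_0$ and $n\ge1$.
\begin{enumerate}
\item[(i)] \emph{Logistic regression.} Let $X$ be uniform on $\{\pm1\}^d$, and let $\F$ consist of the functions $1/(1+e^{-\theta\cdot x})$ with $|\theta|_2\le1$. Then
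\[
\Ra(\F)\asymp\Ri(\F)\asymp\min\{1,\beta^2d/n\}^{1/3}.
\]
\item[(ii)] \emph{Decision trees.} Let $X$ be uniform on $\{\pm1\}^d$. Let $\F$ consist of the trees with at most $J$ leaves, leaf values in $[0,1]$, and mean in $[1/4,3/4]$. If $2\le J\le2^{d/2}$, then
\[
\Ra(\F)\asymp\Ri(\F)\asymp\min\{1,\beta^2J\log(d)/n\}^{1/3}.
\]
The upper bound holds for all $J\ge1$ and $d\ge2$.
\item[(iii)] \emph{Shallow networks.} Let $X$ be uniform on the unit ball of $\R^d$, $d\ge2$. Let $\Phi$ be the closed convex hull of the functions $\pm\max\{0,\theta\cdot x+t\}$ with $|\theta|_2=1$ and $|t|\le2$. Let $\F=\{r+(\phi-\E\phi)/8:\phi\in\Phi,\ 1/4\le r\le3/4\}$. Then, with constants that also depend on $d$,
\[
\Ri(\F)\asymp\min\{1,\beta^2/n\}^{(d+3)/(4d+9)}.
\]
\end{enumerate}
\end{corollary}

For comparison, the classical balance $n\eps^2\asymp D(\eps)$ gives the rates $d/n$, $J\log(d)/n$, and $n^{-(d+3)/(2d+3)}$. Any fixed positive weight therefore changes the exponent, and increasing the weight does not change it further.

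These are worst-case rates, and the hard models are weak ones. If $\sigma$ is bounded below, as for a balanced deterministic classifier, then (\ref{eq_metric}) shows that laundering contracts distances by a factor of at most $C\beta$.

\subsection{Further Discussions on Related Work}\label{sec_dis}

\textbf{Label Noise: assumptions on the model instead of the kernel}.
Output laundering is a form of class-conditional label noise. When the noise rates are unknown, the clean model is generally not identifiable~\cite{BM}. The usual remedy assumes that $\eta$ approaches both $0$ and $1$~\cite{Blanchard,RK}. Theorem~\ref{thm_inj} needs no such condition, since optimality of the kernel supplies the two missing equations.

\textbf{Optimized Channels: optimality as side information}.
Tavakoli, Nguyen, and Bose~\cite{TNB} estimate a channel from its outputs, using the knowledge that its input distribution achieves capacity. We share the idea of using optimality conditions for identification. Here the optimized object is the noise kernel, and the objective is (\ref{eq_L}).

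\textbf{Local Entropy: a classical method in a distorted metric}.
Deriving minimax rates from local entropy, including the rescaling of packings in convex classes, is classical~\cite{LeCam,Birge,YB}. Our proof of Theorem~\ref{thm_rate} follows that method. The new ingredient is (\ref{eq_metric}), which relates the distance Bob observes to the distance in which he is scored.

\section{Special Case: Models that laundering hides exactly}\label{sec_three}

Call a family of models \emph{indistinguishable} if its members have the same optimal kernel and the same laundered model at every input. No number of queries separates them, even if Alice publishes the kernel. The \emph{error} of an attack on a family is the maximum, over its members $w$, of $\E\,\mathrm{TV}(\hat w(X),w(X))$. Here $\mathrm{TV}$ is total variation distance and $X\sim p_X$ is a fresh input.

\begin{theorem}\label{thm_hide}
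Fix any $\beta>0$.
\begin{enumerate}
\item[(a)] There is $c_\beta>0$ such that, for every $M\ge1$, there are a distribution on finitely many inputs and an indistinguishable family of $2^M$ three-label models on which every attack has error at least $c_\beta$.
\item[(b)] For every $\eps>0$, there are a distribution on finitely many inputs, a finite label set, and an indistinguishable family on which every attack has error at least $1-\eps$.
\end{enumerate}
\end{theorem}

A singular kernel hides all variation along its null space. The difficulty is to make such a kernel optimal, because the utility term rewards transmitting any variation that the model has. We add a few rare inputs whose contribution to the stationarity equations cancels this reward exactly.

The examples are designed for this purpose, and the constant $c_\beta$ is very small. In (b), the laundered model is constant on most inputs, so it has little utility. This is unavoidable, since Bob could otherwise use the public model as his estimate.

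\section{Conclusion and Further Remarks}\label{sec_con}
Optimal output laundering never makes a binary model unidentifiable. In the balanced setting it does slow extraction, and we have determined the rate for three standard classes. A third label already permits permanent hiding.

Three questions remain. First, our counterexamples use rare labels. Is laundering one-to-one for three labels of equal frequency? Second, our constants depend on $\beta_0$ and $r_0$. What are the rates when these tend to zero with $n$? Third, what are the rates when both the input and the output are laundered?

\textbf{Appendix}. Appendix~\ref{app_input} shows that the upper bound for trees fails for input laundering. Appendix~\ref{app_proofs} proves all the results.

\clearpage
\appendices

\section{Laundering the input instead of the output}\label{app_input}

Suppose that Alice replaces $X$ by a random $\tilde X$ from the same alphabet and returns the model's response to $\tilde X$. She chooses the input kernel to minimize the KL term of (\ref{eq_L}) plus $\beta I(X;\tilde X)$. The third open problem of~\cite{WXGD} asks how this compares with output laundering. For decision trees, the difference can be exponential.

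\begin{theorem}\label{thm_input}
Let $X$ be uniform on $\{\pm1\}^d$, $d\ge2$, and let $\beta>0$. Consider binary decision trees with at most $2d$ leaves and mean $1/2$. Under optimal input laundering, every adaptive attack with at most $2^{d-2}$ queries has worst-case risk
\[
\sup_\eta\E\|\hat\eta-\eta\|^2\ge\frac{\beta^2}{1152(1+\beta)^2}.
\]
\end{theorem}

Under output laundering with the same $\beta\ge\beta_0$, Corollary~\ref{cor_ex}(ii) gives risk $\eps^2$ on this class with $O(\beta^2d\log(d)/\eps^6)$ queries. The optimal input kernel depends on the extreme values of the model, and a tree can place these in a leaf that is hard to find.

\section{Proofs}\label{app_proofs}

\subsection{The optimal kernel}
The necessity of the condition below is Corollary~1 of~\cite{WXGD}. We also need sufficiency, uniqueness, and a lower bound on the entries.

\begin{lemma}\label{lem_opt}
The objective (\ref{eq_L}) has a unique minimizer, and its entries are positive. A positive kernel is the minimizer if and only if, for every $i$, the quantity
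\begin{equation}\label{eq_G}
G_{ij}=\frac1{r_i}\E\Bigl[\frac{w_iw_j}{k_j}\Bigr]-\beta\log\frac{B_{ij}}{q_j}
\end{equation}
does not depend on $j$. The minimizer satisfies $B_{ij}\ge q_je^{-1/(\beta r_i)}$.
\end{lemma}

\begin{proof}
The objective is lower semicontinuous on a compact set and finite at positive kernels. So a minimizer $B$ exists, and finiteness forces $q_j>0$ for every $j$. Replace $B_{ij}$ by $(1-t)B_{ij}+tq_j$. This preserves $q$ and raises the KL term by at most $-\log(1-t)$. In $I(\tilde Y;Y)=\sum_{i,j}r_iB_{ij}\log(B_{ij}/q_j)$, the term of a zero entry changes by $r_iq_jt\log t$, and every other term changes by $O(t)$. Taking $t$ small shows that $B$ has no zero entry.

At a positive kernel, the second derivative of $L$ in a direction $Z$ is
\[
\E\sum_jw_j\frac{(wZ)_j^2}{k_j^2}
+\beta\sum_j\Bigl\{\sum_i\frac{r_iZ_{ij}^2}{B_{ij}}-\frac{(\sum_ir_iZ_{ij})^2}{q_j}\Bigr\}.
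\]
By Cauchy--Schwarz, the second term is nonnegative and vanishes only if $Z_{ij}=z_jB_{ij}$ for some numbers $z_j$. The first term then equals $\sum_jr_jz_j^2$. Hence $L$ is strictly convex on positive kernels. Since $\partial L/\partial B_{ij}=-r_iG_{ij}$, uniqueness and the characterization follow.

Finally, $w_iB_{il}\le k_l$, and $\sum_lB_{il}\log(B_{il}/q_l)\ge0$. At the minimizer we therefore have
\[
-\beta\log(B_{ij}/q_j)\le G_{ij}=\sum_lB_{il}G_{il}\le1/r_i.\qedhere
\]
\end{proof}

\subsection{Inversion}
\begin{proof}[Proof of Theorem~\ref{thm_inj}]
Let $\ell(y)=\log(y/\bar y)$. For two labels, Lemma~\ref{lem_opt} gives
\begin{equation}\label{eq_stat}
\E\frac{\eta(\eta-k)}{k\bar k}=\beta r\{\ell(b)-\ell(q)\},\qquad
\E\frac{\bar\eta(\eta-k)}{k\bar k}=\beta\bar r\{\ell(a)-\ell(q)\}.
\end{equation}

\emph{Step 1: the sign of the gain.} Suppose that $g\le0$. Then $-\log k$ is nondecreasing in $\eta$, and $-\log\bar k$ is nondecreasing in $\bar\eta$. Chebyshev's association inequality and Jensen's inequality give
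\[
\E[-\eta\log k-\bar\eta\log\bar k]\ge-r\log q-\bar r\log\bar q\ge-r\log r-\bar r\log\bar r.
\]
So the kernel $a=b=r$ is optimal, and (\ref{eq_stat}) for that kernel gives $\sigma=0$. Conversely, if $\sigma=0$, then $a=b=r$ attains $L=0$. Thus $k$ is almost surely constant exactly when $\sigma=0$, and then $\eta=a=b=q$. By strict convexity of $y/\bar y$, this case is recognized by $S=q/\bar q$. From now on $g>0$, so $0<a<q<b<1$.

\emph{Step 2: two moment equations.} Fix $q$. For $y\in(0,1)$, let $y_s=sy+(1-s)q$ and define
\[
V(y)=\Bigl(\int_0^1\frac{ds}{y_s\bar y_s}\Bigr)^{-1},\qquad H_1(y)=\frac{y}{V(y)},\qquad H_2(y)=\frac{\bar y}{V(y)}.
\]
These functions are smooth in $(y,q)$, and $\ell(y)-\ell(q)=(y-q)/V(y)$. Combine the equations (\ref{eq_stat}) with weights $(b,a)$, and then with weights $(\bar b,\bar a)$. Using (\ref{eq_affine}), we obtain
\[
\E\frac{\eta-k}{\bar k}=\beta gr\bar r\{H_1(b)-H_1(a)\},\qquad
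\E\frac{\eta-k}{k}=\beta gr\bar r\{H_2(b)-H_2(a)\}.
\]
Now $g(\eta-k)=\bar bk-a\bar k$ and $g^2r\bar r=(q-a)(b-q)$. With $\rho=a/\bar b$, it follows that
\begin{equation}\label{eq_ST}
S=\rho+\beta A_1,\qquad T=\rho^{-1}+\beta A_2,
\end{equation}
where
\[
A_1=\frac{(q-a)(b-q)}{\bar b}\{H_1(b)-H_1(a)\},\qquad
A_2=\frac{(q-a)(b-q)}{a}\{H_2(a)-H_2(b)\}.
\]

\emph{Step 3: monotonicity.} We have $H_1(y)=\int_0^1(y/y_s)(1/\bar y_s)\,ds$, and both factors have positive derivative in $y$ when $0<s<1$. So $\partial_yH_1>0$, and symmetrically $\partial_yH_2<0$. Consequently,
\begin{equation}\label{eq_mono1}
A_i>0,\qquad \partial_aA_i<0<\partial_bA_i\qquad(i=1,2).
\end{equation}
By Cauchy--Schwarz, $V(y)$ is the minimum of $\int_0^1y_s\bar y_s\,\xi(s)^2ds$ over functions with $\int_0^1\xi=1$. It is therefore a minimum of concave functions of $y$, and so it is concave. Consider
\[
\chi(y)=\frac{\partial_yH_1}{-\partial_yH_2}=\frac{V-y\,\partial_yV}{V+\bar y\,\partial_yV}.
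\]
The numerator and denominator are positive. Their derivatives are $-y\,\partial_y^2V\ge0$ and $\bar y\,\partial_y^2V\le0$, so $\chi$ is nondecreasing. The ratio $A_1/A_2$ equals $\rho$ times the average of $\chi$ over $[a,b]$ with weight $-\partial_yH_2$. That average is nondecreasing in both endpoints. Hence
\begin{equation}\label{eq_mono2}
\partial_a(A_1/A_2)>0,\qquad\partial_b(A_1/A_2)>0.
\end{equation}

\emph{Step 4: injectivity.} Suppose that distinct pairs $(a,b)$ and $(a',b')$ give the same $(S,T)$ in (\ref{eq_ST}). Then
\[
\beta(A_1'-A_1)=\rho-\rho',\qquad\beta(A_2'-A_2)=1/\rho-1/\rho'.
\]
The product of these two quantities is nonpositive. By (\ref{eq_mono1}), neither of the intervals $[a,b]$ and $[a',b']$ contains the other. So we may assume $a<a'$ and $b<b'$. Then $\rho<\rho'$, which gives $A_1'<A_1$ and $A_2'>A_2$. This contradicts (\ref{eq_mono2}). Thus $(\beta,q,S,T)$ determines $(a,b)$, and $\eta=(k-a)/g$.

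For later use, we note that the Jacobian of $(a,b)\mapsto(S,T)$ is nonsingular. Along a nonzero null direction $(\dot a,\dot b)$ we would have $\beta\dot A_1=-\dot\rho$ and $\beta\dot A_2=\dot\rho/\rho^2$. If $\dot a\dot b\le0$, this contradicts (\ref{eq_mono1}). If $\dot a\dot b>0$, it contradicts (\ref{eq_mono2}). Therefore
\begin{equation}\label{eq_diffeo}
(\beta,q,a,b)\mapsto(\beta,q,S,T)
\end{equation}
is a diffeomorphism from $\{\beta>0,\ 0<a<q<b<1\}$ onto an open set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_cube}]
\emph{Step 1: the kernel stays away from the boundary.} Comparison with $a=b=r$ gives $L(B)\le I(X;\tilde Y)\le\log2$. By joint convexity of the KL divergence, $-r\log q-\bar r\log\bar q\le\log4$, so $q,\bar q\ge4^{-1/r_0}$. By Lemma~\ref{lem_opt}, there is $c_0>0$ such that $a$, $b$, $r$, and all values of $k$ lie in $[c_0,1-c_0]$.

\emph{Step 2: the gain.} Let $z=k-q=gu$ and $\mu=r-q$. Since $\E z=0$,
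\[
S-\frac q{\bar q}=\E\frac{z^2}{\bar q^2\bar k},\qquad T-\frac{\bar q}q=\E\frac{z^2}{q^2k}.
\]
Also $g\mu=\bar bq-a\bar q$. For $g>0$, the equations (\ref{eq_ST}) become
\begin{equation}\label{eq_lin}
\E\frac{z^2}{\bar q^2\bar k}=-\frac{g\mu}{\bar b\bar q}+\beta g^3Q_1,\qquad
\E\frac{z^2}{q^2k}=\frac{g\mu}{aq}+\beta g^3Q_2,
\end{equation}
where
\[
Q_1=\frac{r\bar r}{\bar b}\int_0^1\partial_yH_1(a+sg)\,ds,\qquad
Q_2=-\frac{r\bar r}{a}\int_0^1\partial_yH_2(a+sg)\,ds.
\]
With $q=\bar ra+rb$, these are smooth positive functions of $(a,b,r)\in(0,1)^3$, including at $a=b$. Regard (\ref{eq_lin}) as a linear system in $\beta g^3$ and $g\mu$. Adding the equations with the positive weights $\bar b\bar q$ and $aq$ eliminates $g\mu$, and substitution then gives $g\mu$. Since $z=gu$, the solution has the form
\begin{equation}\label{eq_phi}
\beta g=\E[\varphi_1u^2],\qquad\mu=g\,\E[\varphi_2u^2].
\end{equation}
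Here $\varphi_1>0$ and $\varphi_2$ are fixed smooth functions on $(0,1)^4$, evaluated at $(k(X),a,b,r)$. The identities also hold when $\sigma=0$. On $[c_0,1-c_0]^4$, both functions are bounded and Lipschitz, and $\varphi_1\ge c$. This proves (\ref{eq_gain}).

\emph{Step 3: small gains.} Assume $g\ge g'$ without loss of generality. If $g=0$, then (\ref{eq_metric}) is immediate, so let $g>0$. By (\ref{eq_gain}), $\sigma'\lesssim\sigma$. Put
\[
\delta=\|\Delta k\|,\qquad\Gamma=|\Delta r|+g\|\Delta u\|,\qquad\psi=\sigma|\Delta g|,\qquad\Sigma=\delta+\Gamma+\psi.
\]
The right side of (\ref{eq_metric}) has the order of $\Gamma$, so we must show $\delta\asymp\Gamma$. We will use
\begin{equation}\label{eq_dz}
\delta^2=(\Delta q)^2+\|\Delta z\|^2,\qquad\|\Delta z-g\Delta u\|=\sigma'|\Delta g|\lesssim\psi.
\end{equation}
By (\ref{eq_affine}), we have $|\Delta\varphi_i|\lesssim|\Delta k|+|\Delta q|+|\Delta r|+|\Delta g|$ pointwise. Since $|u|\le1$, Cauchy--Schwarz gives
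\begin{equation}\label{eq_dphi}
\E[|\Delta\varphi_i|u^2]\lesssim\sigma\Sigma,\qquad
\bigl|\Delta\E[\varphi_iu^2]\bigr|\lesssim\sigma\Sigma+\sigma\|\Delta u\|.
\end{equation}

We bound $\psi$ in two ways. First, (\ref{eq_phi}) and (\ref{eq_dphi}) give $\beta|\Delta g|\lesssim\sigma\Sigma+\sigma\|\Delta u\|$. Multiplying by $\sigma/\beta$ yields $\psi\lesssim\Gamma+g\Sigma$. Second, $\beta g^3=\E[\varphi_1z^2]$, so
\[
\beta g^2|\Delta g|\le\beta(g^3-g'^3)
=g^2\E[\Delta\varphi_1\,u^2]+\E[\varphi_1'(z^2-z'^2)]
\lesssim g^2\sigma\Sigma+g\sigma\delta.
\]
The left side has order $g\sigma\psi$, so $\psi\lesssim\delta+g\Sigma$.

Let $U=\min\{\delta,\Gamma\}+g\Sigma$. We have shown that $\psi\lesssim U$. Next, $g\|\Delta u\|\le\Gamma$, and (\ref{eq_dz}) gives $g\|\Delta u\|\lesssim\delta+\psi$. Hence $g\|\Delta u\|\lesssim U$. By (\ref{eq_phi}) and (\ref{eq_dphi}),
\[
|\Delta r-\Delta q|=|\Delta\mu|\lesssim\psi+g\Sigma+g\|\Delta u\|\lesssim U.
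\]
Since $|\Delta q|\le\delta$ and $|\Delta r|\le\Gamma$, one of these two differences is at most $U$. So both are $O(U)$. Together with (\ref{eq_dz}), these bounds give
\[
\Sigma\le C\min\{\delta,\Gamma\}+Cg\Sigma.
\]
If $g\le g_0:=1/(2C)$, the last term can be absorbed, and $\delta\asymp\Gamma$.

\emph{Step 4: large gains.} Let $g>g_0$. By (\ref{eq_gain}), $\sigma\asymp1$ and $\beta\asymp1$, so $\Gamma\asymp\|\Delta\eta\|$. On the square $[c_0,1-c_0]^2$, the second derivative of the objective for $\eta$ in a direction $(\dot a,\dot b)$ is at least
\[
\E(\dot a\bar\eta+\dot b\eta)^2=(\bar r\dot a+r\dot b)^2+\sigma^2(\dot b-\dot a)^2\gtrsim\dot a^2+\dot b^2.
\]
On the same square, the gradients of the objectives for $\eta$ and $\eta'$ differ by $O(\|\Delta\eta\|)$. Both gradients vanish at their respective minimizers. Thus $|\Delta a|+|\Delta b|\lesssim\|\Delta\eta\|$, and so $\delta\lesssim\Gamma$.

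For the reverse bound, we may assume $\delta<g\sigma/2$, since otherwise $\delta\gtrsim1\gtrsim\Gamma$. Then $g'\sigma'\ge g\sigma-\delta\gtrsim1$, so $g'\gtrsim1$. Both parameter vectors $(\beta,q,a,b)$ and $(\beta,q',a',b')$ now lie in a compact subset of the domain of (\ref{eq_diffeo}) that depends only on $\beta_0$ and $r_0$. The inverse map is locally Lipschitz, hence Lipschitz on the compact image of this set. Since $|\Delta q|+|\Delta S|+|\Delta T|\lesssim\delta$, we get $|\Delta a|+|\Delta b|\lesssim\delta$. Finally, $\eta=(k-a)/g$ gives $\|\Delta\eta\|\lesssim\delta$.
\end{proof}

\subsection{Extraction rates}
\begin{lemma}\label{lem_fano}
There is $c_1>0$ with the following property for $\beta\ge\beta_0$. Suppose that $\F$ contains $\frac12+v_1,\dots,\frac12+v_M$, where $M\ge2$, $\E v_i=0$, and $\|v_i-v_j\|\ge\eps$ for $i\ne j$. Suppose also that $n\lambda^6\le c_1\beta^2\log M$. If every $\|v_i\|\le\lambda$, then $\Ri(\F)\ge\eps^2/40$. If every $\sup_x|v_i(x)|\le\lambda$, then $\Ra(\F)\ge\eps^2/40$.
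\end{lemma}

\begin{proof}
By (\ref{eq_affine}) and (\ref{eq_gain}), the laundered model of $\frac12+v_i$ satisfies
\[
|k(x)-\tfrac12|\lesssim\lambda^2(\lambda+|v_i(x)|)/\beta.
\]
The KL divergence of one response from a fair coin is at most $4(k(x)-\frac12)^2$. In either case of the lemma, the chain rule bounds the divergence of the transcript from a transcript with fair-coin responses by $Cn\lambda^6/\beta^2$. For small $c_1$, the transcript therefore has mutual information at most $\frac14\log M$ with a uniform index $i$.

Let $P_e$ be the error probability of the index nearest to $\hat\eta$. Fano's inequality gives $\frac34\log M\le h_2(P_e)+P_e\log M$, where $h_2$ is the binary entropy. Since $h_2(1/10)<\frac12\log2$, we have $P_e\ge1/10$. An error forces $\hat\eta$ to be at distance at least $\eps/2$ from the true model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_rate}]
(a) Write $D=D(\eps)$ and $\delta=\eps^3/\beta$, so that $n\delta^2\ge1+D$. For $\lambda\ge\eps$, take a maximal $\lambda$-separated subset of a set in $\F_0$ of diameter at most $4\lambda$. It yields a cover by at most $e^D$ subsets of diameter at most $2\lambda$. By iteration,
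\begin{equation}\label{eq_double}
\text{a subset of $\F_0$ of diameter $\le2^{j+1}\eps$ is covered by at most $e^{jD}$ sets of diameter $\le2\eps$.}
\end{equation}

Choose a maximal set $\mathcal N\subset\F$ in which any two members satisfy $|\Delta r|>\delta$ or $\|\Delta u\|>2\eps$. It is finite by (\ref{eq_double}). Bob outputs the $\hat\eta\in\mathcal N$ whose laundered model $\hat k$ minimizes $\sum_{i\le n}(Y_i-\hat k(X_i))^2$.

Let $\eta$ be the true model. By maximality, some $\eta^\circ\in\mathcal N$ has $|r^\circ-r|\le\delta$ and $\|u^\circ-u\|\le2\eps$. By (\ref{eq_metric}),
\begin{equation}\label{eq_bias}
\|k^\circ-k\|\lesssim\delta+\sigma^2\eps/\beta.
\end{equation}
Next, suppose that $\eta'\in\mathcal N$ satisfies $\|k'-k\|\le2^{j+1}\delta$, where $j\ge0$. Since $\|\Delta u\|^2\le2(\sigma^2+\sigma'^2)$, the lower bound in (\ref{eq_metric}) gives $|\Delta r|\lesssim2^j\delta$ and $\|\Delta u\|^3\lesssim2^j\eps^3$. By (\ref{eq_double}), the number of such $\eta'$ is at most
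\[
C2^je^{(j+C)D}\le\exp\{C'(j+1)n\delta^2\}.
\]

Fix $\eta'$ with $\|k'-k\|>2\|k^\circ-k\|$, and let $Z=(Y-k'(X))^2-(Y-k^\circ(X))^2$. Then $|Z|\le1$, and
\[
\E Z=\|k'-k\|^2-\|k^\circ-k\|^2\ge\tfrac34\|k'-k\|^2,\qquad
\E Z^2\le4\|k'-k^\circ\|^2\le9\|k'-k\|^2.
\]
By Bernstein's inequality, $\eta'$ is selected with probability at most $\exp(-cn\|k'-k\|^2)$. Let $\xi=\|\hat k-k\|/\delta$ if $\|\hat k-k\|>2\|k^\circ-k\|$, and let $\xi=0$ otherwise. A union bound gives
\[
\Pr(2^j<\xi\le2^{j+1})\le\exp\{(C'(j+1)-c4^j)n\delta^2\}.
\]
Since $n\delta^2\ge1$, it follows that $\E\xi^2\lesssim1$. Now (\ref{eq_metric}) and (\ref{eq_bias}) yield
\[
\beta|\hat r-r|+(\sigma^2+\hat\sigma^2)\|\hat u-u\|\lesssim\sigma^2\eps+(1+\xi)\eps^3.
\]
If the first term on the right is the larger, then $\|\hat u-u\|\lesssim\eps$. Otherwise $\|\hat u-u\|^3\lesssim(1+\xi)\eps^3$. In both cases $|\hat r-r|\lesssim(1+\xi)\eps$. Hence $\E\|\hat\eta-\eta\|^2\lesssim\eps^2$.

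(b) Choose $\lambda\ge\eps$ and $u_1,\dots,u_M$ as in the definition of $D(\eps)$, with $\log M\ge n\eps^6/\beta^2>0$. For a constant $\kappa\in(0,1]$, put $v_i=\kappa\eps(u_i-u_1)/(4\lambda)$. The class $\F_0$ is convex and symmetric, so $2v_i\in\F_0$. For any $u=\eta-r\in\F_0$, we have $\frac12+\frac u2=\frac12\eta+\frac12(1-r)\in\F$. Thus $\frac12+v_i\in\F$. The $v_i$ have norm at most $\kappa\eps$ and are $\kappa\eps/4$-separated. Lemma~\ref{lem_fano} applies once $\kappa^6\le c_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_ex}]
Take $r_0=1/4$. Each upper bound follows from Theorem~\ref{thm_rate}(a), the trivial bound $\Ri\le1$, and the estimate of $D$ given below.

(i) By symmetry, $r=1/2$. We first check that $\|\eta_\theta-\eta_{\theta'}\|\asymp|\theta-\theta'|_2$. The upper bound holds because the logistic function is Lipschitz. For the lower bound, let $Z=(\theta-\theta')\cdot X$, so that $\E Z^4\le3(\E Z^2)^2$. The event that $|\theta\cdot X|$ or $|\theta'\cdot X|$ exceeds $5$ has probability at most $2/25$. By Cauchy--Schwarz, it carries at most a fraction $\sqrt{6/25}<1/2$ of $\E Z^2$. Outside this event, $|\eta_\theta-\eta_{\theta'}|\gtrsim|Z|$. This proves the claim, and a volume comparison gives $D(\eps)\lesssim d$.

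For the lower bound on the risk, take $\theta=\lambda\omega/\sqrt d$ with $\omega\in\{\pm1\}^d$ and $\lambda=c\min\{1,\beta^2d/n\}^{1/6}$. The law of $\eta_\theta(X)$ does not depend on $\omega$. All these models therefore share one optimal kernel, with $g\lesssim\lambda^2/\beta$. Flipping one coordinate of $\omega$ changes $k(x)$ by $O(\lambda^3/(\beta\sqrt d))$ at every $x$, and $k\in[c_0,1-c_0]$. So the two adaptive transcripts have KL divergence $O(n\lambda^6/(\beta^2d))$, which is at most $1/2$ for small $c$. By Pinsker's inequality and Assouad's lemma~\cite{Tsybakov}, every estimate of a uniform $\omega$ errs in at least $d/4$ coordinates on average. Apply this to the $\omega$ whose model is nearest to $\hat\eta$. It gives $\Ra\gtrsim\lambda^2$.

(ii) There are at most $(4d)^J$ choices of tree shape and splitting variables. Each gives centered functions in a space of dimension at most $J$. A volume comparison gives $e^{D(\eps)}\le(4d)^J9^J$, so $D(\eps)\lesssim J\log d$.

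For the lower bound, let $m=\lfloor\log_2J\rfloor-1$. Split the cube into $N=2^m>J/4$ cells by its first $m$ coordinates. On each cell, let $v$ be one of the $Q=2(d-m)\ge d+2\ge4$ functions $\pm\lambda x_i$ with $i>m$. For $\lambda\le1/2$, the function $\frac12+v$ is a tree with $2N\le J$ leaves and mean $1/2$. A Hamming ball of radius $N/4$ contains at most $2^NQ^{N/4}\le Q^{3N/4}$ of the $Q^N$ choices. Greedy selection thus gives $M\ge Q^{N/4}$ choices that pairwise differ on at least $N/4$ cells. They are $\lambda/\sqrt2$-separated, and $\log M\gtrsim J\log d$. Apply the adaptive case of Lemma~\ref{lem_fano} with $\lambda=c\min\{1,\beta^2J\log(d)/n\}^{1/6}$.

(iii) Members of $\Phi$ are $1$-Lipschitz, so members of $\F$ take values in $[0,1]$. The class satisfies the conditions of Theorem~\ref{thm_rate}(b). Siegel and Xu~\cite{SX} proved that the infimal radius at which $2^m$ balls of $L^2$ cover $\Phi$ has order $m^{-1/2-3/(2d)}$. Put $\nu=2d/(d+3)$, and let $\mathcal H(\eps)$ be the logarithm of the covering number of $\F_0$ at radius $\eps$. Centering is a contraction, and restoring the mean costs entropy $O(\log(1/\eps))$. Hence $\mathcal H(\eps)\asymp\eps^{-\nu}$ for small $\eps$.

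We have $D(\eps)\le\mathcal H(\eps/2)\lesssim\eps^{-\nu}$. Conversely, (\ref{eq_double}) gives $jD(\eps)\ge\mathcal H(2\eps)-\mathcal H(2^j\eps)$. With $j$ a large constant, $D(\eps)\gtrsim\eps^{-\nu}$ for small $\eps$. Apply the two parts of Theorem~\ref{thm_rate} with suitable constant multiples of $\min\{1,\beta^2/n\}^{1/(6+\nu)}$. Finally, $2/(6+\nu)=(d+3)/(4d+9)$.
\end{proof}

\subsection{Exact hiding}
Both constructions perturb a solution of the same four equations.

\begin{lemma}\label{lem_gadget}
Let $\beta,\gamma,\alpha_1,\alpha_2>0$. There are vectors $f,h\in(0,\infty)^2$, with $\theta=f_2/f_1$ as small as desired, nonnegative vectors $y^1,\dots,y^4\in\R^2$ with $y_1^s+y_2^s\le1$, and positive numbers $\pi_1^*,\dots,\pi_4^*$ with the following properties. The four matrices
\[
\Lambda^s_{ij}=\frac{y_i^sy_j^s}{1+h_j\,(y^s\cdot f)}
\]
are linearly independent. The vector $v=\alpha_2(-\theta,1)$ satisfies $v\cdot f=0$ and
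\begin{equation}\label{eq_gadget}
\gamma v_iv_j+\sum_{s=1}^4\pi_s^*\Lambda_{ij}^s=\beta\alpha_i\alpha_j\log(1+f_ih_j)\qquad(i,j\in\{1,2\}).
\end{equation}
\end{lemma}

\begin{proof}
For large $\tau$, take $f=(\tau^9,\tau)$ and $h=(\tau,1)$. Put $\zeta_1=\zeta_2=\zeta_3=\tau^{-11}$ and $\zeta_4=\tau^{-19/2}$, and let
\[
y^1=\zeta_1(\alpha_1,0),\quad y^2=\zeta_2(0,\alpha_2),\quad
y^3=\zeta_3(4\alpha_1,\alpha_2),\quad y^4=\zeta_4(28\alpha_1,\alpha_2).
\]
As $\tau\to\infty$, the denominator of $\Lambda^s_{ij}$ tends to infinity when $(s,j)=(4,1)$ and to one otherwise. So the matrices with entries $\Lambda_{ij}^s/(\zeta_s^2\alpha_i\alpha_j)$ converge, in order, to the four matrices on the right of
\[
\begin{pmatrix}10&9\\2&1\end{pmatrix}
=2\begin{pmatrix}1&0\\0&0\end{pmatrix}
+\frac14\begin{pmatrix}0&0\\0&1\end{pmatrix}
+\frac12\begin{pmatrix}16&4\\4&1\end{pmatrix}
+\frac14\begin{pmatrix}0&28\\0&1\end{pmatrix}.
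\]
These four matrices form a basis. The matrix on the left is the limit of
\[
\frac{\beta\alpha_i\alpha_j\log(1+f_ih_j)-\gamma v_iv_j}{\beta\alpha_i\alpha_j\log\tau}.
\]
By continuity, for large $\tau$ the $\Lambda^s$ form a basis and the solution $\pi^*$ of (\ref{eq_gadget}) is positive. Also $\theta=\tau^{-8}\to0$ and $y^s\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_hide}]
(a) Fix the objects of Lemma~\ref{lem_gadget} for $\alpha_1=\alpha_2=1/2$ and $\gamma=1$, with $\theta\le1$. The labels are $0,1,2$. The construction has a small parameter $\delta>0$ and unknowns $o\in\R^2$ near $\alpha$ and $\pi\in\R^4$ near $\pi^*$.

There are four \emph{special} inputs. Input $s$ has probability $\delta^2\pi_s$, and there $(w_1,w_2)=y^s$. The remaining probability is spread uniformly over the \emph{ordinary} inputs $(m,t)\in\{1,\dots,M\}\times\{\pm1\}$. At these inputs, the model indexed by $\omega\in\{\pm1\}^M$ has
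\[
(w_1,w_2)=\delta(\alpha+\omega_mt\,v).
\]
In all cases $w_0=1-w_1-w_2$. The law of $w(X)$ depends on neither $\omega$ nor $M$.

Put $f_0=0$ and define the kernel
\[
B_{ij}=\delta(o_j+\alpha_jf_ih_j)\quad(j=1,2),\qquad B_{i0}=1-B_{i1}-B_{i2}.
\]
It is positive for small $\delta$. For $j=1,2$,
\[
k_j=\delta\{o_j+\alpha_jh_j(w_1f_1+w_2f_2)\}.
\]
Since $v\cdot f=0$, this does not depend on $\omega$. It remains to choose $(o,\pi)$ so that $B$ is optimal.

For $j=1,2$, the quantities $r_j/\delta$, $q_j/\delta$, $k_j(x)/\delta$, and $B_{ij}/\delta$ are polynomials in $(\delta,o,\pi)$ that are positive at $\delta=0$. The same holds for $r_0$, $q_0$, $k_0(x)$, and $B_{i0}$. In each term $p_X(x)w_iw_j/(r_ik_j)$ of (\ref{eq_G}), the powers of $\delta$ in the denominator are canceled by $w_iw_j$ at an ordinary input and by $p_X(x)$ at a special one. So every $G_{ij}$ extends smoothly to a neighborhood of $(0,\alpha,\pi^*)$. At $\delta=0$,
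\[
G_{i0}=1\quad(i=0,1,2),\qquad G_{0j}=\alpha_j/o_j\quad(j=1,2).
\]
At $\delta=0$ and $o=\alpha$, the value of $G_{ij}$ for $i,j\in\{1,2\}$ is
\begin{equation}\label{eq_limit}
1+\frac{\gamma v_iv_j+\sum_s\pi_s\Lambda_{ij}^s}{\alpha_i\alpha_j}-\beta\log(1+f_ih_j).
\end{equation}
By (\ref{eq_gadget}), the six equations $G_{ij}=G_{i0}$, with $i\in\{0,1,2\}$ and $j\in\{1,2\}$, hold at $(0,\alpha,\pi^*)$.

Their Jacobian in $(o,\pi)$ is block triangular at this point. The two equations with $i=0$ do not involve $\pi$ and have an invertible derivative in $o$. The other four have an invertible derivative in $\pi$, because the $\Lambda^s$ are independent. The implicit function theorem gives a positive solution $(o,\pi)$ for every sufficiently small $\delta>0$. Fix one. By Lemma~\ref{lem_opt}, $B$ is the optimal kernel of all $2^M$ models.

At every ordinary input, the models $\omega$ and $-\omega$ assign probabilities to label $2$ that differ by $\delta$. An attack has the same output distribution under both. By the triangle inequality, its error is at least $c_\beta=\delta(1-\delta^2\sum_s\pi_s)/2$, which does not depend on $M$.

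(b) Choose an integer $P\ge2$ with $2/P<\eps$. Apply Lemma~\ref{lem_gadget} with $\alpha=(1/P,1-1/P)$, $\gamma=P-1$, and $\theta\le P^{-2}$. Let $N$ be a large multiple of $P$, and put $\delta=1/N$. The labels are the pairs $(l,i)\in\{1,\dots,N\}\times\{1,2\}$.

There are $4N$ special inputs $(l,s)$, each of probability $\delta^2\pi_s$. At input $(l,s)$, set
\[
w_{(l',i)}=y_i^s\ind_{l'=l}+\delta(1-y_1^s-y_2^s)\alpha_i.
\]
The ordinary inputs are the subsets $A\subset\{1,\dots,N\}$ of size $N/P$, and they share the remaining probability equally. At input $A$, set
\[
w_{(l,i)}=\delta(\alpha_i+t_lv_i),\qquad t_l=P\,\ind_{l\in A}-1.
\]
This is a probability vector, since $\sum_lt_l=0$ and $\theta\le P^{-2}$. For a uniform $A$, each $t_l$ has mean zero and variance $\gamma$. Distinct $t_l$ have covariance $-\gamma\delta/(1-\delta)$.

With unknowns $\xi\in\R^2$ near zero, define
\[
B_{(l,i),(l',j)}=\delta\bigl(O_{ij}+\alpha_jf_ih_j\ind_{l=l'}\bigr),\qquad
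O_{i1}=\alpha_1+\xi_i,\quad O_{i2}=\alpha_2-\xi_i-\delta f_i(\alpha\cdot h).
\]
Its rows sum to one. Let $o_j=\sum_i\alpha_iO_{ij}$. At every ordinary input,
\[
k_{(l,j)}=\delta\{o_j+\delta\alpha_jh_j(\alpha\cdot f)\},
\]
which does not depend on $A$.

By symmetry, (\ref{eq_G}) takes a value $G^{=}_{ij}$ when $l=l'$ and a value $G^{\ne}_{ij}$ when $l\ne l'$. Split its expectation into three parts. The ordinary inputs contribute through the moments of $t_l$ given above. The special inputs attached to $l$ or $l'$ have probabilities $\delta^2\pi_s$, which cancel the factor $\delta^2$ in $r_{(l,i)}k_{(l',j)}$. The remaining special inputs of type $s$ give identical bounded terms, with total probability $\delta(1-\delta)\pi_s$ or $\delta(1-2\delta)\pi_s$. Thus both values extend smoothly in $(\delta,\xi,\pi)$ to a neighborhood of $(0,0,\pi^*)$.

At $\delta=0$, the special inputs make no contribution when $l\ne l'$, and
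\[
G^{\ne}_{ij}=\frac{\alpha_j}{o_j}-\beta\log\frac{O_{ij}}{o_j}.
\]
If also $\xi=0$, then $G^{\ne}_{ij}=1$ and $G^=_{ij}$ equals (\ref{eq_limit}). The six equations $G^{\ne}_{i1}=G^{\ne}_{i2}$ and $G^=_{ij}=G^{\ne}_{ij}$ therefore hold at $(0,0,\pi^*)$. At $\delta=0$, the first two do not involve $\pi$, and their linearization in $\xi$ is
\[
-(\alpha_1^{-1}+\alpha_2^{-1})\{\alpha\cdot\xi+\beta(\xi_i-\alpha\cdot\xi)\},\qquad i=1,2.
\]
The linear map in braces has eigenvalues $1$ and $\beta$. The other four equations have an invertible derivative in $\pi$, as before. By the implicit function theorem and Lemma~\ref{lem_opt}, for all large $N$ we can choose $(\xi,\pi)$, tending to $(0,\pi^*)$, so that $B$ is optimal.

Take the family obtained by permuting the ordinary inputs. A permutation preserves the law of $w(X)$, hence the optimal kernel, and it preserves $k$. So the family is indistinguishable. Draw the permutation uniformly, so that it is independent of Bob's output $\hat w$. At a fixed ordinary input, the true model puts mass $1/P$ on the labels $(l,1)$. It puts the rest on $\{(l,2):l\in A'\}$, where $A'$ is a uniform subset of size $N/P$. The expected mass that $\hat w$ puts on the latter set is at most $1/P$. The expected total variation distance at this input is thus at least $1-2/P$. The error is at least $(1-\delta\sum_s\pi_s)(1-2/P)$, which exceeds $1-\eps$ for large $N$.
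\end{proof}

\subsection{Input laundering}
\begin{proof}[Proof of Theorem~\ref{thm_input}]
Write $\eta=(1+m)/2$ and $k=(1+\kappa)/2$. Suppose that $m$ is odd in $x_1$ and that $\max|m|=R>0$. Any input kernel gives $\kappa(x)=\E[m(\tilde X)\mid X=x]\in[-R,R]$. Given $\tilde X$, draw a sign $Z$ with mean $m(\tilde X)/R$. Then $\E[Z\mid X]=\kappa(X)/R$, and $I(X;\tilde X)\ge I(X;Z)$. For every function $\kappa$ with values in $[-R,R]$, equality is attained by a kernel supported on two inputs where $m=\pm R$.

Hence every optimal input kernel yields a $\kappa$ that minimizes the KL term plus $\beta I(X;Z)$. This functional is strictly convex in $\kappa$. By symmetry its minimizer is odd in $x_1$, so $Z$ is a fair sign. Among such functions the objective separates over $x$, and the optimality condition is
\begin{equation}\label{eq_input}
m(x)=\kappa(x)+\frac\beta R\,(1-\kappa(x)^2)\,\mathrm{artanh}\frac{\kappa(x)}R.
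\end{equation}
By convexity, any solution of (\ref{eq_input}) in $(-R,R)$ is the optimal value at $x$.

Let $\kappa_0=1/(12(1+\beta))$. For $R\in\{1/2,1\}$, let $m_R$ be the right side of (\ref{eq_input}) at $\kappa(x)=\kappa_0$. The inequalities $y\le\mathrm{artanh}\,y\le y/(1-y^2)$ give
\[
0<m_1<m_{1/2}\le5(1+\beta)\kappa_0<\tfrac12,\qquad m_{1/2}-m_1\ge2\beta\kappa_0.
\]
For $z\in\{\pm1\}^{d-1}$, let $m(x)=Rx_1$ if $(x_2,\dots,x_d)=z$, and let $m(x)=m_Rx_1$ otherwise. This defines a tree with $2d$ leaves and mean $1/2$. By (\ref{eq_input}), its laundered model has $\kappa(x)=\kappa_0x_1$ whenever $(x_2,\dots,x_d)\ne z$, for both values of $R$. The two private models are at distance at least $\beta\kappa_0$.

Draw $z$ and $R$ uniformly. Couple the attack with its run against the oracle $\kappa(x)=\kappa_0x_1$. That run queries a point with $(x_2,\dots,x_d)=z$ with probability at most $n/2^{d-1}\le1/2$. If it does not, the output is the same for both values of $R$, and the average of the two squared errors is at least $(\beta\kappa_0)^2/4$. The risk is therefore at least $(\beta\kappa_0)^2/8$, as claimed.
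\end{proof}

\end{document}
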